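\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{The Gaussian Range And The Optimal Bernstein Exponent For Stationary Spatial Lattice Processes}
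\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bounded stationary random fields on $\Z^N$ whose strong mixing coefficients, taken over arbitrary index sets, decay like $\exp(-k^\gamma)$ with $0<\gamma<N$. We determine the best exponent in a Bernstein inequality for such fields, up to constant factors and on every scale of deviations. For $\gamma<N/2$ it has three regimes. In particular, for exponential mixing and $N\ge2$, sums over $\bn$ sites are sub-Gaussian up to deviations of order $\bn^{N^2/(2N^2-2N+2)}$ and in general no further. The main tool is a Marcinkiewicz--Zygmund inequality whose constant has the optimal order in the moment and in the maximal correlation.
\end{abstract}

\section{Introduction}

Bernstein's inequality says that a sum of $\bn$ independent, centered and bounded random variables has Gaussian tails far beyond the scale $\sqrt{\bn}$ of the central limit theorem. \citet{MPR09,MPR11} show that much of this Gaussian range survives for sequences which are strongly mixing at an exponential or stretched exponential rate.

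For random fields on $\Z^N$ less is known. \citet{VKF17} study fields whose $\alpha$-mixing coefficients are defined without any restriction on the two index sets. For exponential mixing and variables bounded by one, they bound the probability of a deviation $\epsilon$ on a box with edges $n_1,\ldots,n_N$ and volume $\bn$ by
\begin{equation}\label{EqSource}
A_1\exp\Big(-\frac{A_2\,\epsilon^2}{\bn+\epsilon\,\bn^{N/(N+1)}\prod_i\log n_i}\Big).
\end{equation}
Under the same assumptions \citet[Corollary 2.2]{Krebs18} obtains an exponent of order $\epsilon\,\bn^{-(N-1)/N}(\log\bn)^{-2}$. Neither result has a Gaussian range. Indeed, the term $\bn$ dominates the denominator in \eqref{EqSource} only for values $\epsilon\le\sqrt{\bn}$, where the bound is trivial. The sub-Gaussian inequality of \citet{BCZ23} requires an $L^\infty$-control of conditional expectations, which strong mixing does not provide.

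The range matters in nonparametric statistics, because it determines how many estimates can be combined in a union bound at the same cost as for independent noise. The noise is usually assumed to be stationary, but the proof of \eqref{EqSource} makes no use of this. So we ask: \emph{if the field is stationary, how far does the Gaussian bound extend, and what replaces it further out?}

We answer both questions for the mixing rates $\exp(-c_1k^\gamma)$, $0<\gamma<N$. Put $\kappa=\gamma/N$. The optimal exponent is of order
\begin{equation}\label{EqPsi}
\Psi(\epsilon,\bn)=
\begin{cases}
\min\big\{\epsilon^2/\bn,\ \epsilon^{2\kappa(1-\kappa)}+\epsilon^{1-\kappa}\,\bn^{\kappa-1/2}\big\}&\text{if }\kappa<1/2,\\[2pt]
\min\big\{\epsilon^2/\bn,\ \epsilon^{\kappa}\big\}&\text{if }\kappa\ge1/2.
\end{cases}
\end{equation}
Theorem~\ref{ThmMain} is the upper bound. Theorem~\ref{ThmLower} gives one stationary field which attains it for all $\bn$ and all $1\le\epsilon\le c\bn$. There is no logarithmic gap. For example, for exponential mixing on $\Z^3$ the exponent is of order
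\[
\epsilon^2/\bn\ \text{ up to }\epsilon=\bn^{9/14},\qquad\text{then }\ \epsilon^{4/9}\ \text{ up to }\epsilon=\bn^{3/4},\qquad\text{then }\ \epsilon^{2/3}\bn^{-1/6}.
\]
The exponents of \citet{VKF17} and \citet{Krebs18} stay bounded in this case until $\epsilon$ exceeds $\bn^{3/4}$ and $\bn^{2/3}$, respectively. Without stationarity one cannot do better than $\epsilon^{1/3}$, see Remark~\ref{RemStat}.

Stationarity enters through a theorem of \citet{Bradley93}, which turns the $\alpha$-mixing condition into a bound on maximal correlations. Under such a bound \citet{Bradley92} and \citet{BS93} compare a sum with its randomly signed version, and \citet{PG99} and \citet{UP03} derive Rosenthal inequalities with constants that depend on the order $p$. We start from the same random splitting and find the optimal order of the Marcinkiewicz--Zygmund constant: it is $(p+p^2/H)^{1/2}$ if the maximal correlations are at most $e^{-H}$. We then apply this inequality, on every scale, to the number of subcubes with an unusually large sum. This gives the case $\kappa<1/2$, which is the main one. For $\kappa\ge1/2$ the upper bound comes from a variant of the Cantor set method of \citet{MPR09} and \citet{Krebs18}, and for $N=1$ it is essentially due to \citet{MPR11}. We do not treat $\gamma\ge N$, nor mixing coefficients which restrict the size of the index sets.

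Section~\ref{SecDef} fixes the notation. The upper bounds are proved in Section~\ref{SecUpper} and the lower bounds in Section~\ref{SecLower}. The Appendix states four known results which we use.

\section{Definitions and Notation}\label{SecDef}

Let $Z=\{Z(s):s\in\Z^N\}$ be a real-valued random field. For $I\subseteq\Z^N$ put $\cF(I)=\sigma(Z(s):s\in I)$ and, if $I$ is finite, $S(I)=\sum_{s\in I}Z(s)$. Distances $d_\infty$ refer to the maximum norm. For two $\sigma$-algebras define
\[
\alpha(\cF,\cG)=\sup_{A\in\cF,\,A'\in\cG}|\p(A\cap A')-\p(A)\p(A')|,\qquad
\rho(\cF,\cG)=\sup_{f\in L^2(\cF),\,g\in L^2(\cG)}|\operatorname{Corr}(f,g)|.
\]
The coefficients $\alpha(k)$ and $\rho(k)$ of $Z$ are the suprema of $\alpha(\cF(I),\cF(I'))$ and $\rho(\cF(I),\cF(I'))$ over all $I,I'\subseteq\Z^N$ with $d_\infty(I,I')\ge k$. Finite sets give the same suprema. The coefficient $\alpha(k)$ is the one of \citet{VKF17}, and $\rho(k)$ is often written $\rho^*(k)$. Our mixing condition is
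\begin{equation}\label{EqMix}
\rho(k)\le c_0\exp(-c_1k^\gamma)\quad\text{for all }k\ge1,\qquad\text{where }\kappa:=\gamma/N\in(0,1).
\end{equation}
One always has $4\alpha(k)\le\rho(k)$. So by Proposition~\ref{PropBradley}, for a strictly stationary field, \eqref{EqMix} is equivalent to the same bound on $\alpha(k)$, up to the value of $c_0$.

For $n\in\N^N$ let $I_n=\prod_i\{1,\ldots,n_i\}$ and $\bn=|I_n|$. As in the results quoted above, we assume throughout that $\min_in_i\ge C'\max_in_i$ for a fixed $C'>0$. A \emph{cube of level $j$} is a translate of $\{0,\ldots,2^j-1\}^N$. Its volume is $v_j=2^{jN}$. Its \emph{subcubes} are the cubes obtained from it by repeated bisection of all edges.

Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $N,\gamma,c_0,c_1,C'$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$, and $x_+=\max\{x,0\}$.

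\section{Exponential inequalities for mixing processes on \texorpdfstring{$N$}{N}-dimensional lattices}\label{SecUpper}

\begin{theorem}[Moment inequalities]\label{ThmMoment}
Let $H\ge H_0>0$. Let $X_1,\ldots,X_m\in L^p$ be centered and assume that
\[
\rho\big(\sigma(X_i:i\in A),\sigma(X_i:i\notin A)\big)\le e^{-H}\quad\text{for all }A\subseteq\{1,\ldots,m\}.
\]
Put $S=\sum X_i$, $Q=(\sum X_i^2)^{1/2}$, $V=\E Q^2$, $M=\max|X_i|$ and $p_H=p+p^2/H$. Then, with $C$ depending only on $H_0$,
\begin{align}
\norm{S}_p&\le C\sqrt{p_H}\,\norm{Q}_p&&\text{if }p\ge2,\label{EqMZ}\\
\norm{S}_p&\le C\big(\sqrt{p_HV}+p_H\norm{M}_p\big)&&\text{if }p\ge4.\label{EqRos}
\end{align}
\end{theorem}

\begin{proof}
Put $r=e^{-H}$ and $p_0=\max\{2,H\}$. Write $S_A=\sum_{i\in A}X_i$ and $R_A=S_A-S_{A^c}$. Let $\E_A$ denote the average over all $2^m$ subsets $A$. Under $\E_A$ the signs in $R_A$ are independent and fair. Hence $\E_AR_A^2=Q^2$, and Proposition~\ref{PropBonami} gives
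\begin{equation}\label{EqBon}
\E_A|x\pm R_A|^p\le(x^2+pQ^2)^{p/2}\quad\text{for all real }x.
\end{equation}

\emph{Step 1: $2\le p\le p_0$.} Here we follow \citet{BS93}. Fix $A$. On functions of $(X_i)_{i\notin A}$, the operator $f\mapsto\E[f\mid X_i,i\in A]-\E f$ has norm at most $r$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz--Thorin theorem its norm in $L^p$ is at most
\[
\tau=r^{2/p}2^{1-2/p}\le\max\{e^{-H_0},1/2\}.
\]
Conditioning the identity $S_A=R_A+S_{A^c}$ on $(X_i)_{i\in A}$ gives $\norm{S_A}_p\le\norm{R_A}_p+\tau\norm{S_{A^c}}_p$. We add the same inequality for $A^c$ and obtain $\norm{S}_p\le2(1-\tau)^{-1}\norm{R_A}_p$. Averaging the $p$-th powers and using \eqref{EqBon} yields $\norm{S}_p\le C\sqrt p\,\norm{Q}_p$.

\emph{Step 2: $p>p_0$.} Every subfamily of the $X_i$ satisfies the hypothesis. So by Step 1 there is a number $a\le C\sqrt p\,\norm{Q}_p$ with $a\ge e\norm{2S_A}_{p_0}$ for all $A$. Markov's inequality gives
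\[
\p(|2S_A|>a)\le e^{-p_0}\le e^{-1-H/2}\le\sqrt r/2 .
\]
Let $f_A=|2S_A|^{p/2}\mathbf 1\{|2S_A|>a\}$. Then $(\E f_A)^2\le\frac12\sqrt r\,\E f_A^2$. For $f=f_A$ and $g=f_{A^c}$ it follows that
\begin{align*}
\E fg&\le(1-r)\,\E f\,\E g+r\big(\E f\,\E g+\sqrt{\Var f\,\Var g}\,\big)\\
&\le\big(\tfrac12(1-r)\sqrt r+r\big)\norm{f}_2\norm{g}_2\le\sqrt r\;\frac{\E f^2+\E g^2}{2}.
\end{align*}
Since $2S_A=S+R_A$ and $2S_{A^c}=S-R_A$, we conclude from \eqref{EqBon} that
\begin{equation}\label{EqUp}
\E\,\E_A[f_Af_{A^c}]\le\sqrt r\;\E(S^2+pQ^2)^{p/2}.
\end{equation}
If $S^2>4R_A^2+4a^2$, then $|S\pm R_A|>|S|/2>a$ and so $f_Af_{A^c}=(S^2-R_A^2)^{p/2}$. Thus we always have $f_Af_{A^c}\ge(S^2-4R_A^2-4a^2)_+^{p/2}$. By Jensen's inequality,
\[
\E_A[f_Af_{A^c}]\ge(S^2-4Q^2-4a^2)_+^{p/2}.
\]
We insert this in \eqref{EqUp} and use the triangle inequality in $L^{p/2}$ on both sides:
\[
\norm{S}_p^2-4\norm{Q}_p^2-4a^2\le r^{1/p}\big(\norm{S}_p^2+p\norm{Q}_p^2\big).
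\]
Hence $(1-e^{-H/p})\norm{S}_p^2\le Cp\norm{Q}_p^2$. As $(1-e^{-H/p})^{-1}\le1+p/H$, this proves \eqref{EqMZ}.

\emph{Step 3.} Let $p\ge4$. We apply \eqref{EqMZ} with exponent $p/2$ to the variables $X_i^2-\E X_i^2$. Centering at most doubles a norm in $L^{p/2}(\ell^2)$, and $(\sum X_i^4)^{1/2}\le MQ$. Therefore
\[
\norm{Q}_p^2\le V+C\sqrt{p_H}\,\norm{M}_p\norm{Q}_p .
\]
This gives $\norm{Q}_p\le\sqrt V+C\sqrt{p_H}\,\norm{M}_p$, and \eqref{EqRos} follows from \eqref{EqMZ}.
\end{proof}

The first consequence needs no mixing rate. It is an analogue of the principle that a spectral gap implies exponential tails \citep{GM83}.

\begin{corollary}\label{CorFree}
Let $Z$ be centered with $|Z(s)|\le B$, and let $\rho(q)\le r<1$ for some $q\in\N$. Let $I$ be finite and $V=\sum_{s\in I}\E Z(s)^2$. Then for $p\ge2$ and $\epsilon>0$
\begin{equation}\label{EqFree}
\norm{S(I)}_p\le CpB\sqrt{|I|},\qquad\p(|S(I)|\ge\epsilon)\le C\exp\Big(-\frac{c\,\epsilon}{\sqrt{V+B\epsilon}}\Big),
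\end{equation}
where $c$ and $C$ depend only on $N$, $q$ and $r$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{ThmMoment} to each of the $q^N$ residue classes of $I$ modulo $q$. Since $p_H\le Cp^2$, we obtain the first inequality, and also $\norm{S(I)}_p\le C(p\sqrt V+p^2B)$ for $p\ge4$. For $p=c\epsilon/\sqrt{V+B\epsilon}$ with $c$ small, the last bound is at most $\epsilon/e$. Markov's inequality then gives $\p(|S(I)|\ge\epsilon)\le e^{-p}$ if $p\ge4$. For $p<4$ the claim is trivial.
\end{proof}

The next result makes use of the dependence of \eqref{EqRos} on $H$.

\begin{proposition}\label{PropCount}
Let $Z$ be centered with $|Z(s)|\le1$, and let \eqref{EqMix} hold with $\kappa<1/2$. For a cube $\Lambda$ of level $J$ and volume $v=v_J$, and for all $y>0$,
\[
\p(|S(\Lambda)|\ge y)\le C\exp\big(-c\min\{y^2/v,\ y^{1-\kappa}v^{\kappa-1/2}\}\big).
\]
\end{proposition}

\begin{proof}
Fix a level $0\le i\le J$. Put $u=v_i$ and $\delta=(1/2-\kappa)/2$. For $0\le j\le i$ define the thresholds
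\[
t_j=v_j^{1/2}(u/v_j)^{\delta}=u^{1/2}(v_j/u)^{1/2-\delta}.
\]
They increase from $t_0\ge1$ to $t_i=u^{1/2}$. With both sums running over the subcubes $\Lambda'$ of $\Lambda$ of level $j$, let
\[
M_j=\sum\mathbf 1\{|S(\Lambda')|>t_j\},\qquad D_j=\sum\big(|S(\Lambda')|-t_j\big)_+ .
\]
Then $D_0=0$. For $j\ge1$, a cube $\Lambda'$ counted by $M_j$ consists of $2^N$ cubes $\Lambda''$ of level $j-1$, and
\[
|S(\Lambda')|\le2^Nt_{j-1}+\sum_{\Lambda''}\big(|S(\Lambda'')|-t_{j-1}\big)_+ .
\]
The other cubes do not contribute to $D_j$. Hence $D_j\le D_{j-1}+2^Nt_jM_j$, and we obtain the pathwise bound
\begin{equation}\label{EqPath}
|S(\Lambda)|\le\frac vu\,t_i+D_i\le vu^{-1/2}+2^N\sum_{j=1}^it_jM_j .
\end{equation}

We now estimate $M_j$. The first inequality in \eqref{EqFree} with $p=1/\delta$ gives $\p(|S(\Lambda')|>t_j)\le Cv_j/u$. So $\E M_j\le Cv/u$.

Choose $q\in\N$ such that $\rho(qk)\le\exp(-k^\gamma)$ for all $k\ge1$. Divide the subcubes of level $j$ periodically into $(q+1)^N$ classes, so that distinct cubes of one class have distance at least $q2^j$. The centered indicators of one class satisfy the hypothesis of Theorem~\ref{ThmMoment} with $H=2^{j\gamma}=v_j^\kappa\ge1$. By \eqref{EqRos} and $2\sqrt{p_HV}\le p_H+V$, we have for $p\ge4$
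\[
\norm{M_j}_p\le C\big(v/u+p+p^2v_j^{-\kappa}\big).
\]
Moreover $\sum_jt_j\le Cu^{1/2}$ and $\sum_jt_jv_j^{-\kappa}=u^{1/2-\kappa}\sum_j(v_j/u)^\delta\le Cu^{1/2-\kappa}$. So \eqref{EqPath} yields
\begin{equation}\label{EqThree}
\norm{S(\Lambda)}_p\le C\big(vu^{-1/2}+pu^{1/2}+p^2u^{1/2-\kappa}\big).
\end{equation}
After a change of $C$ this holds for every real $u\in[1,v]$. If $p^2\le v$, take $u=\min\{v/p,(v/p^2)^{1/(1-\kappa)}\}$. Then the first term in \eqref{EqThree} is the largest, and
\[
\norm{S(\Lambda)}_p\le C\max\big\{\sqrt{pv},\ (p\,v^{1/2-\kappa})^{1/(1-\kappa)}\big\}.
\]
If $p^2>v$, the same bound follows from $|S(\Lambda)|\le v$. We conclude as in Corollary~\ref{CorFree}, with $p=c\min\{y^2/v,\,y^{1-\kappa}v^{\kappa-1/2}\}$.
\end{proof}

For $\kappa\ge1/2$ we use a Cantor set as in \citet{MPR09} and \citet{Krebs18}; compare also the frames of \citet{BCZ23}. We place the set at random, so that the removed part needs no separate estimate.

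\begin{proposition}\label{PropCantor}
Let $Z$ be centered with $|Z(s)|\le1$, and let \eqref{EqMix} hold. For a cube $\Lambda$ of level $J$ and volume $v=v_J$, and for all $y>0$,
\[
\p(|S(\Lambda)|\ge y)\le2\exp\big(-c\min\{y^2/v,\ y\,v^{\kappa-1}\}\big).
\]
\end{proposition}

\begin{proof}
By the exponential Markov inequality it suffices to show that $\log\E e^{\lambda S(\Lambda)}\le C\lambda^2v$ for $0<|\lambda|\le c_2v^{\kappa-1}$, where $c_2$ is a small constant. Let $j_0$ be the largest integer with $|\lambda|v_{j_0}\le1$. If $|I|\le v_{j_0}$ and $|\mu|\le2|\lambda|$, then $|\mu S(I)|\le2$, and \eqref{EqFree} gives
\begin{equation}\label{EqSmall}
\log\E e^{\mu S(I)}\le C\mu^2\,\E S(I)^2\le C\lambda^2|I| .
\end{equation}
So we may assume $j_0<J$. For $j_0\le j<J$ put $g_j=\lceil(L|\lambda|v_j)^{1/\gamma}+2^{j/2}\rceil$, where $L=2^{N+2}/c_1$. If $c_2$ is small, then $j_0$ is large and
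\[
\sum_jg_j2^{-j}\le C(|\lambda|v^{1-\kappa})^{1/\gamma}+C2^{-j_0/2}\le\frac1{2N}.
\]
Let $u_j$ be independent and uniform on $\{0,\ldots,2^j-1\}^N$, independent of $Z$. The set $K_j=u_j+2^j\Z^N+\{0,\ldots,2^j-g_j-1\}^N$ is a union of cubic cells with mutual distances greater than $g_j$. Every $s\in\Lambda$ belongs to $K=\Lambda\cap\bigcap_jK_j$ with the same probability $b=\prod_j(1-g_j2^{-j})^N\ge1/2$. Thus $S(\Lambda)$ is the average of $S(K)/b$ over the shifts. By Jensen's inequality it suffices to bound $\E e^{\mu S(K)}$ for $\mu=\lambda/b$ and fixed shifts.

A \emph{piece of level $j$} is a nonempty intersection of $K$ with one cell from each of $K_j,\ldots,K_{J-1}$. The only piece of level $J$ is $K$. The grids of the levels $j,\ldots,J-1$ cut an edge of $\Lambda$ into at most $2^{J-j+1}$ intervals, so there are at most $2^Nv/v_j$ pieces of level $j$. A piece $P$ of level $j+1$ has at most $v_{j+1}$ points. It splits into at most $3^N$ pieces $P'$ of level $j$, with mutual distances greater than $g_j$. We split off one factor at a time and obtain
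\[
\E e^{\mu S(P)}\le\prod_{P'}\E e^{\mu S(P')}+3^N\rho(g_j)\,e^{|\mu|v_{j+1}}.
\]
Since $|\mu|v_{j+1}\le c_1g_j^\gamma/2$ and $g_j\ge2^{j/2}$, the last term is at most $C/v_j$. The product is at least one because $Z$ is centered. Hence $\log\E e^{\mu S(P)}\le\sum_{P'}\log\E e^{\mu S(P')}+C/v_j$. We iterate down to level $j_0$ and use \eqref{EqSmall} and $|\lambda|v_{j_0}>2^{-N}$:
\[
\log\E e^{\mu S(K)}\le C\lambda^2v+C\sum_{j\ge j_0}v/v_j^2\le C\lambda^2v.\qedhere
\]
\end{proof}

\begin{theorem}[Bernstein inequality]\label{ThmMain}
Let $Z$ be a centered random field with $|Z(s)|\le B$ which satisfies \eqref{EqMix}. Then there are $A_1,A_2>0$, depending only on $N,\gamma,c_0,c_1,C'$, such that for all $n$ and all $\epsilon>0$
\[
\p\Big(\Big|\sum_{s\in I_n}Z(s)\Big|\ge\epsilon\Big)\le A_1\exp\big(-A_2\,\Psi(\epsilon/B,\bn)\big),
\]
with $\Psi$ from \eqref{EqPsi}. The same holds if, instead of \eqref{EqMix}, $Z$ is strictly stationary and $\alpha(k)\le c_0\exp(-c_1k^\gamma)$ for all $k$.
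\end{theorem}

\begin{proof}
The second statement follows from the first and Proposition~\ref{PropBradley}. We may take $B=1$. Replacing $Z$ by zero outside $I_n$ preserves \eqref{EqMix}, and $I_n$ lies in a cube of some level whose volume is at most $C\bn$. So we may assume that $I_n$ is such a cube. We may also assume $\sqrt{\bn}\le\epsilon\le\bn$, since the claim is trivial otherwise.

For $\kappa<1/2$ we have
\begin{equation}\label{EqSwitch}
\epsilon^{2\kappa(1-\kappa)}\le\epsilon^{1-\kappa}\bn^{\kappa-1/2}\iff\epsilon^{2-2\kappa}\ge\bn ,
\end{equation}
and in this case the claim is Proposition~\ref{PropCount}. In all other cases we use coupling and truncation, as in \citet{MPR11}. Let $v=v_J$ be the largest power of $2^N$ with $v\le\epsilon^{\max\{1,2-2\kappa\}}$. Then
\[
c\epsilon\le v\le\bn,\qquad v^\kappa\le\epsilon^2/v,\qquad\Psi(\epsilon,\bn)\le C\min\{\epsilon^2/\bn,\,v^\kappa\}.
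\]
Put $\lambda_0=v^\kappa/\epsilon$. The sum $Y$ over a cube of level $J$ satisfies
\begin{equation}\label{EqBlock}
\p(|Y|\ge y)\le C\big(e^{-c_3y^2/v}+e^{-c_3\lambda_0y}\big)\quad\text{for }0<y\le\epsilon,
\end{equation}
with a constant $c_3>0$. For $\kappa<1/2$ this follows from Proposition~\ref{PropCount} and $v^{1/2}\le\epsilon^{1-\kappa}$. For $\kappa\ge1/2$ it follows from Proposition~\ref{PropCantor} and $v\le\epsilon$.

Divide the subcubes of $I_n$ of level $J$ periodically into $2^N$ classes, so that distinct cubes of one class have distance greater than $2^J$. Let $Y_1,\ldots,Y_m$ be the sums over the cubes of one class, so $m\le\bn/v$. Put $x=\epsilon/2^{N+1}$. It suffices to bound $\p(|\sum Y_l|\ge2x)$. Successive applications of Proposition~\ref{PropRio} give independent variables $Y_l^*$, distributed as $Y_l$, with $\E|Y_l-Y_l^*|\le v\rho(2^J)$. Since $\bn\le\epsilon^2\le Cv^2$, Markov's inequality and \eqref{EqBlock} give
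\begin{equation}\label{EqErr}
\p\Big(\sum_l|Y_l-Y_l^*|\ge x\Big)+\sum_l\p(|Y_l^*|>x)\le C\bn\,e^{-cv^\kappa}\le Ce^{-cv^\kappa}.
\end{equation}

Let $T_l=\min\{Y_l^*,x\}$ and $0<\lambda\le c_3\lambda_0/4$. By \eqref{EqBlock},
\[
\E e^{2\lambda(T_l)_+}\le1+C\int_0^x2\lambda e^{2\lambda y}\big(e^{-c_3y^2/v}+e^{-4\lambda y}\big)\,dy\le Ce^{C\lambda^2v},
\]
where we used $2\lambda y-c_3y^2/v\le-\lambda y+C\lambda^2v$. We have $e^z\le1+z+z^2e^{z_+}$ for all real $z$. Also $\E T_l\le0$, and $\norm{T_l}_4^2\le Cv$ by \eqref{EqFree}. With the Cauchy--Schwarz inequality we find
\[
\E e^{\lambda T_l}\le1+C\lambda^2v\,e^{C\lambda^2v}\le e^{2C\lambda^2v}.
\]
For $\lambda=c\min\{\epsilon/\bn,\lambda_0\}$ with $c$ small, this gives
\[
\p\Big(\sum_lT_l\ge x\Big)\le\exp(-\lambda x+C\lambda^2\bn)\le\exp\big(-c\min\{\epsilon^2/\bn,\,v^\kappa\}\big).
\]
The same argument applies to the variables $-Y_l^*$. Together with \eqref{EqErr} this proves the theorem.
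\end{proof}

\section{Lower bounds for stationary processes on \texorpdfstring{$N$}{N}-dimensional lattices}\label{SecLower}

The examples are mixtures of product measures in which every component is close to a much more likely one. For probability measures $P'\ll P$ put $D(P',P)=\int(dP'/dP)^2\,dP$, and write $Pf=\int f\,dP$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{EqChi}
(P'f)^2\le D(P',P)\,P(f^2).
\end{equation}

\begin{lemma}\label{LemMask}
For $m\in\N$ and $H\ge1$ there is a random vector $\xi\in\{0,1\}^m$ with the following properties.
\begin{enumerate}
\item[(a)] $\p(\xi\ne0)\le e^{-H}$.
\item[(b)] If $f$ and $g$ depend on disjoint sets of coordinates and $f(0)=g(0)=0$, then $\E|f(\xi)g(\xi)|\le2e^{-H}\norm{f(\xi)}_2\norm{g(\xi)}_2$.
\item[(c)] $\p(\xi_1=\cdots=\xi_m=1)\ge\exp\big(-C\sqrt{mH}-CH\log(2m)\big)$, with an absolute constant $C$.
\end{enumerate}
\end{lemma}

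\begin{proof}
Put $K=\lceil\sqrt{m/H}\,\rceil$, $\phi=\pi/(2K)$, $b=\sin^2\phi$ and $\ell=\lceil2\log_2m\rceil$. Note that $mb\le\pi^2H/4$. Let $\theta_1<\cdots<\theta_T=1$ be the numbers
\[
b\,(e^{-H}/m)^{2^{-l}}\quad(l=0,\ldots,\ell),\qquad\text{followed by}\qquad\sin^2(l\phi)\quad(l=1,\ldots,K).
\]
Put $\theta_0=0$, and let $P_k$ be the law of $m$ independent Bernoulli variables with mean $\theta_k$. For $k\ge2$, $\theta=\theta_{k-1}$ and $\theta'=\theta_k$ we claim that
\begin{equation}\label{EqD}
D(P_k,P_{k-1})=\Big(\frac{\theta'^2}{\theta}+\frac{(1-\theta')^2}{1-\theta}\Big)^m=\Big(1+\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\Big)^m\le e^{40H}.
\end{equation}
Within the first list $\theta'^2/\theta=b$, so $D\le e^{mb}$. At the passage to the second list the density is bounded by $(\theta'/\theta)^m\le(me^H)^{1/m}\le e^{2H}$, and hence so is $D$. Within the second list, with $\theta=\sin^2(l\phi)$ and $1\le l<K$, we have
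\[
\theta'-\theta=\sin\phi\,\sin((2l+1)\phi)\le2\sin\phi\,\sin(2l\phi),\qquad\theta(1-\theta)=\tfrac14\sin^2(2l\phi).
\]
So $D\le e^{16mb}\le e^{40H}$, and \eqref{EqD} is proved.

Let $\xi$ have the law $\sum_{k=0}^Tw_kP_k$, where $w_k=e^{-41Hk}$ for $k\ge1$ and $w_0$ is the remaining mass. Then (a) is clear, and (c) holds because $T\le\sqrt{m/H}+C\log(2m)$.

Let $f(0)=0$. By \eqref{EqChi} and \eqref{EqD}, $w_k(P_k|f|)^2\le e^{-H}w_{k-1}P_{k-1}(f^2)$ for $k\ge2$. Furthermore $(P_1|f|)^2\le m\theta_1P_1(f^2)\le e^{-H}P_1(f^2)$ and $P_0|f|=0$. Therefore $\sum_kw_k(P_k|f|)^2\le2e^{-H}\,\E f(\xi)^2$. Since the $P_k$ are product measures, $\E|f(\xi)g(\xi)|=\sum_kw_k\,P_k|f|\,P_k|g|$. Now (b) follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[Optimality]\label{ThmLower}
Let $0<\gamma<N$ and $c_0,c_1>0$. There is a strictly stationary, centered random field $Z$ with values in $\{-1,1\}$ which satisfies \eqref{EqMix} and
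\[
\p\Big(\sum_{s\in I_n}Z(s)\ge\epsilon\Big)\ge c\exp\big(-C\,\Psi(\epsilon,\bn)\big)\qquad\text{for all }n\text{ and all }1\le\epsilon\le c\bn .
\]
\end{theorem}

\begin{proof}
Put $H_j=a2^{(j+1)\gamma}$. The constant $a\ge2$ is fixed at the end of Step 2.

\emph{Step 1: a field on one cube.} Let $0\le i\le J$ and let $\Lambda$ be a cube of level $J$. For $i\le j\le J$ let $\xi^{(j)}$ be the vector of Lemma~\ref{LemMask} with $m=m_j:=v_J/v_j$ and $H=H_j$. We index it by the subcubes of level $j$. For $s\in\Lambda$ let $\eta(s)$ be the product, over $i\le j\le J$, of the coordinates of $\xi^{(j)}$ at the subcubes containing $s$.

Put $\theta=v_i^{-1/2}/2$ and $K=\lceil\sqrt{m_i/H_i}\,\rceil$. Let $\beta$ take the values $k\theta/K$, $|k|\le K$, with probabilities $w_k$ proportional to $e^{-2H_i|k|}$. Then $w_0\ge1/2$. We take $\beta,\xi^{(i)},\ldots,\xi^{(J)}$ independent. Given these variables, let $Y(s)$, $s\in\Lambda$, be independent signs with means $\beta\eta(s)$. We claim that for $I,I'\subseteq\Lambda$ at distance $d\ge1$
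\begin{equation}\label{EqLocal}
\rho\big(\sigma(Y(s):s\in I),\sigma(Y(s):s\in I')\big)\le6\exp(-ad^\gamma).
\end{equation}
Let $f$ and $g$ be functions of $Y$ on $I$ and on $I'$. After subtracting constants, both have mean zero under independent fair signs. Let $\bar f$ and $\bar g$ be their conditional expectations given $(\beta,\eta)$. By conditional independence, $\Cov(f,g)=\Cov(\bar f,\bar g)$.

Suppose first that $d<2^i$. Fix $\eta$ and let $P_k$ be the law of $Y$ given $\beta=k\theta/K$. For a single sign, a change of the mean from $b$ to $b'$ gives $D=1+(b'-b)^2/(1-b^2)$. So for neighboring indices $k,k'$
\[
D(P_k,P_{k'})\le\exp\big(\tfrac43v_J\theta^2/K^2\big)\le e^{H_i}.
\]
We have $P_0f=0$. For $k\ne0$ we apply \eqref{EqChi} with the neighbor $k'$ which is closer to zero, and obtain $w_k(P_kf)^2\le e^{-H_i}w_{k'}P_{k'}(f^2)$. Summing over $k$ and averaging over $\eta$ gives $\E\bar f^2\le2e^{-H_i}\E f^2$. In particular $(\E f)^2\le\E f^2/2$, that is, $\E f^2\le2\Var f$. The same holds for $g$. Hence
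\[
|\Cov(f,g)|\le\norm{\bar f}_2\norm{\bar g}_2\le4e^{-H_i}\sqrt{\Var f\,\Var g},
\]
and $H_i\ge ad^\gamma$.

Otherwise $2^j\le d<2^{j+1}$ for some $i\le j\le J$, and no subcube of level $j$ meets both $I$ and $I'$. Fix $\beta$ and all $\xi^{(l)}$ with $l\ne j$. Then $\bar f$ and $\bar g$ are functions of disjoint sets of coordinates of $\xi^{(j)}$, and they vanish at $\xi^{(j)}=0$. We apply Lemma~\ref{LemMask} and average with the Cauchy--Schwarz inequality. This gives
\[
\E|\bar f\bar g|\le2e^{-H_j}\norm f_2\norm g_2,\qquad(\E f)^2\le e^{-H_j}\E f^2,\qquad(\E g)^2\le e^{-H_j}\E g^2 .
\]
So $|\Cov(f,g)|\le6e^{-H_j}\sqrt{\Var f\,\Var g}$, and $H_j\ge ad^\gamma$. This proves \eqref{EqLocal}.

\emph{Step 2: the stationary field.} We place independent copies of Step 1 at all positions, a device used for example by \citet{Bradley11}. Overlaps are resolved by an order of priority. Consider all triples $t=(J,i,u)$ with $0\le i\le J$ and $u\in\Z^N$, ordered lexicographically, and put $\Lambda_t=u+\{0,\ldots,2^J-1\}^N$. Take the following independent variables:
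\begin{itemize}
\item for each $t$, a pair $(\beta_t,\eta_t)$ as in Step 1 on $\Lambda_t$, with parameters $i$ and $J$;
\item for each $t$, a Bernoulli variable $\zeta_t$ with mean $q_J=2^{-J(N+1)-4}$;
\item for each $s\in\Z^N$, a variable $U_s$ which is uniform on $[-1,1]$.
\end{itemize}
For every site $s$,
\begin{equation}\label{EqCover}
\sum_{t:\,s\in\Lambda_t}\E\zeta_t=\sum_{J\ge0}(J+1)2^{-J-4}=\frac14 .
\end{equation}
The \emph{owner} of $s$ is the first $t$ with $s\in\Lambda_t$ and $\zeta_t=1$, if there is one. Let $R_t$ be the set of sites owned by $t$. Put $\Theta(s)=\beta_t\eta_t(s)$ for $s\in R_t$, and $\Theta(s)=0$ if $s$ has no owner. Finally, let $Z(s)=1$ if $U_s\le\Theta(s)$ and $Z(s)=-1$ otherwise.

The order is translation invariant, so $Z$ is strictly stationary. Given $\zeta=(\zeta_t)_t$, the restrictions of $Z$ to the sets $R_t$ and to the single sites without owner are independent. On $R_t$ the field has the law of the restriction of $Y$, and the sites without owner carry fair signs. All these laws are symmetric, so $Z$ is centered.

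Let $I,I'$ be finite sets at distance $d\ge1$. Let $f$ and $g$ be functions of $Z$ on $I$ and on $I'$ with variance one. By \eqref{EqLocal} and Proposition~\ref{PropCF}, applied conditionally on $\zeta$,
\begin{equation}\label{EqCond}
|\E\Cov(f,g\mid\zeta)|\le6\exp(-ad^\gamma).
\end{equation}
It remains to bound the covariance of $\E[f\mid\zeta]$ and $\E[g\mid\zeta]$. We use a simple case of the revealment argument of \citet{SS10}. Let $W$ be the random set of all $t$ for which there is a $t'\ge t$ with $\Lambda_{t'}\cap\Lambda_t\ne\emptyset$ and $\eta_{t'}\not\equiv0$. The formula
\[
\Theta(s)=\sum_{t':\,s\in\Lambda_{t'}}\beta_{t'}\eta_{t'}(s)\,\zeta_{t'}\prod_{t<t':\,s\in\Lambda_t}(1-\zeta_t)
\]
shows that, once all variables other than $\zeta$ are fixed, $f$ depends only on those $\zeta_t$ with $t\in W$ and $\Lambda_t\cap I\ne\emptyset$. By Lemma~\ref{LemMask}(a), for $t=(J,i,u)$,
\[
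\p(t\in W)\le\sum_{J'\ge J}(J'+1)\,2^{(J'+1)N}e^{-H_{J'}}\le C_1e^{-H_J/2},
\]
where $C_1$ depends only on $N$ and $\gamma$.

For finite sets $T$ of triples let $\chi_T$ be the product of the standardized variables $\zeta_t$, $t\in T$. These products form an orthonormal basis of the square-integrable functions of $\zeta$. Expand $f=\sum_Tf_T\chi_T$ and $g=\sum_Tg_T\chi_T$, where the coefficients are functions of the variables other than $\zeta$. Then $\sum_{T\ne\emptyset}\E f_T^2\le1$, and $f_T=0$ unless $T\subseteq W$ and every $\Lambda_t$, $t\in T$, meets $I$. The same holds for $g$ and $I'$. A cube $\Lambda_t$ which meets both $I$ and $I'$ has $2^J>d$, so $H_J\ge ad^\gamma$. Since $(\E f_T)^2\le\p(T\subseteq W)\,\E f_T^2$, we obtain
\[
\big|\Cov(\E[f\mid\zeta],\E[g\mid\zeta])\big|=\Big|\sum_{T\ne\emptyset}\E f_T\,\E g_T\Big|\le C_1\exp(-ad^\gamma/2).
\]
With \eqref{EqCond} this gives $\rho(k)\le(6+C_1)\exp(-ak^\gamma/2)$. We fix $a$ so large that \eqref{EqMix} holds.

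\emph{Step 3: deviations caused by one cube.} Let $t=(J,i,u)$ with $\Lambda_t\subseteq I_n$, and write $v=v_J$. By \eqref{EqCover} and Markov's inequality, $|R_t|\ge v/2$ with probability at least $q_J/2$. This event depends only on $\zeta$. Independently of it, $\beta_t=\theta$ and $\eta_t\equiv1$ with probability at least
\[
\exp\Big(-C\sum_{j=i}^J\big(\sqrt{m_jH_j}+H_j\log(2m_j)\big)\Big)\ge\exp\big(-Cv^{1/2}v_i^{(\kappa-1)/2}-Cv^\kappa\big).
\]
Here we used that $\sqrt{m_jH_j}\asymp v^{1/2}v_j^{(\kappa-1)/2}$ decreases geometrically in $j$, and that $H_j\log(2m_j)\le Cv^\kappa2^{-(J-j)\gamma}(J-j+1)$.

Condition on $(\zeta,\beta_t,\eta_t)$ in these two events. Then $S(R_t)$ has mean $\theta|R_t|$ and variance at most $|R_t|$, and $\theta^2|R_t|\ge1/8$. By Cantelli's inequality, $S(R_t)\ge\theta|R_t|/2\ge\theta v/4$ with probability at least $1/33$. The sum $S(I_n\setminus R_t)$ is conditionally symmetric and independent of $S(R_t)$. Since $\log(1/q_J)\le Cv^\kappa$, we conclude that
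\begin{equation}\label{EqCost}
\p\Big(S(I_n)\ge\frac{v}{8\sqrt{v_i}}\Big)\ge\exp\big(-Cv^{1/2}v_i^{(\kappa-1)/2}-Cv^\kappa\big).
\end{equation}

\emph{Step 4: choice of the levels.} Let $v^*$ be the largest power of $2^N$ such that a cube of this volume fits into $I_n$. Then $v^*\asymp\bn$. Let $1\le\epsilon\le v^*/8$. Let $v$ be the minimum of $v^*$ and of the smallest power of $2^N$ which is at least $8\epsilon^{\max\{1,2-2\kappa\}}$. Then $v\ge8\epsilon$. Let $v_i$ be the largest power of $2^N$ which does not exceed $\min\{v,(v/8\epsilon)^2\}$. Now \eqref{EqCost} gives
\[
-\log\p(S(I_n)\ge\epsilon)\le C\big(\epsilon^{1-\kappa}v^{\kappa-1/2}+v^\kappa\big).
\]
For $\kappa\ge1/2$ we have $v\asymp\epsilon$, and the right-hand side is at most $C\epsilon^\kappa$. For $\kappa<1/2$ we have $v\asymp\min\{\bn,\epsilon^{2-2\kappa}\}$, and it is at most $C(\epsilon^{2\kappa(1-\kappa)}+\epsilon^{1-\kappa}\bn^{\kappa-1/2})$.

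Finally, by \eqref{EqCover}, with probability at least $1/2$ at least $\bn/2$ sites of $I_n$ have no owner. As $\epsilon\le\bn/8$, the standard lower bound for binomial tails shows that the fair signs at these sites sum to at least $\epsilon$ with probability at least $c\exp(-C\epsilon^2/\bn)$. The sum over the other sites is conditionally symmetric and independent of them. The larger of the two lower bounds is the asserted one.
\end{proof}

The two theorems determine the Gaussian range.

\begin{corollary}[Gaussian range]\label{CorRange}
Put $\nu=2\kappa(1-\kappa)$ if $\kappa<1/2$ and $\nu=\kappa$ otherwise, and let $\epsilon_n^*=\bn^{1/(2-\nu)}$. Under the assumptions of Theorem~\ref{ThmMain},
\[
\p(|S(I_n)|\ge\epsilon)\le A_1\exp\Big(-\frac{A_2\,\epsilon^2}{B^2\bn}\Big)\qquad\text{for }0<\epsilon\le B\epsilon_n^* .
\]
The field of Theorem~\ref{ThmLower} satisfies $\bn\,\epsilon_n^{-2}\log\p(S(I_n)\ge\epsilon_n)\to0$ whenever $\epsilon_n/\epsilon_n^*\to\infty$ and $\epsilon_n\le c\bn$. For $\gamma=1$ and $N\ge2$ the threshold is $\epsilon_n^*=\bn^{N^2/(2N^2-2N+2)}$.
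\end{corollary}

\begin{proof}
We have $\epsilon^\nu/(\epsilon^2/\bn)=(\epsilon_n^*/\epsilon)^{2-\nu}$. This gives the first claim, and the second one for $\kappa\ge1/2$. For $\kappa<1/2$ we also have
\[
\frac{\epsilon^{1-\kappa}\bn^{\kappa-1/2}}{\epsilon^2/\bn}=\frac{\bn^{\kappa+1/2}}{\epsilon^{1+\kappa}}\le(\epsilon_n^*/\epsilon)^{1+\kappa},
\]
because $(\kappa+1/2)(2-\nu)=1+\kappa-\kappa^2(1-2\kappa)\le1+\kappa$. So $\Psi(\epsilon_n,\bn)=o(\epsilon_n^2/\bn)$ in this case too.
\end{proof}

\begin{remark}\label{RemStat}
For $\kappa<1/2$, stationarity cannot be dropped from the second statement of Theorem~\ref{ThmMain}. Let $X$ be symmetric with values in $\{-1,0,1\}$ and $\p(X\ne0)=\min\{c_0,1\}\exp(-c_1\ell^\gamma)$. Put $Z(s)=X$ on a cube in $I_n$ with edge $\ell$, and $Z(s)=0$ elsewhere. Then $\alpha(k)\le\p(X\ne0)$ for $k<\ell$ and $\alpha(k)=0$ for $k\ge\ell$. But for $\epsilon=\ell^N$ we have $\p(S(I_n)\ge\epsilon)\ge c\exp(-c_1\epsilon^\kappa)$.
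\end{remark}

\begin{remark}
The factor $\sqrt{p_H}$ in \eqref{EqMZ} has the optimal order for all $p\ge2$ and $H\ge2$. For $p\le H$ this is shown by independent fair signs. For $p>H$, repeat the first case of Step 1 above on $m=\lceil p^2/H\rceil$ sites, with $\eta\equiv1$, $\theta=1/2$, $K=\lceil\sqrt{m/H}\,\rceil$ and $H+2$ in place of $H_i$. All maximal correlations are then at most $4e^{-H-2}\le e^{-H}$, and $\p(\beta=1/2)\ge e^{-Cp}$. Since $\E[S\mid\beta]=m\beta$ and $Q=\sqrt m$, we get $\norm S_p\ge m\norm\beta_p\ge cm\ge c\,pH^{-1/2}\norm Q_p$, with absolute constants.
\end{remark}

\appendix
\section{Appendix}

\begin{proposition}[{\citealp{Bradley93}; \citealp[Theorem 29.12]{Bradley07}}]\label{PropBradley}
If $Z$ is a strictly stationary random field on $\Z^N$, $N\ge1$, with $\alpha(k)\to0$, then $\rho(k)\le2\pi\alpha(k)$ for all $k\ge1$.
\end{proposition}

\begin{proposition}[\citealp{Bonami70}]\label{PropBonami}
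Let $\sigma_1,\ldots,\sigma_m$ be independent fair signs, let $x,x_1,\ldots,x_m$ be real and let $p\ge2$. Then $\norm{x+\sum\sigma_ix_i}_p^2\le x^2+(p-1)\sum x_i^2$.
\end{proposition}

\begin{proposition}[{\citealp[Lemma 5.2]{Rio17}}]\label{PropRio}
Let $|Y|\le b$, let $\cG$ be a $\sigma$-algebra, and let $U$ be uniform on $[0,1]$ and independent of $\cG\vee\sigma(Y)$. There is a $\cG\vee\sigma(Y,U)$-measurable variable $Y^*$ which is independent of $\cG$, has the law of $Y$ and satisfies $\E|Y-Y^*|\le4b\,\alpha(\cG,\sigma(Y))$.
\end{proposition}

\begin{proposition}[{\citealp{CF63}; \citealp[Theorem 6.1]{Bradley07}}]\label{PropCF}
If the $\sigma$-algebras $\cF_l\vee\cG_l$, $l\in\N$, are independent, then $\rho(\bigvee_l\cF_l,\bigvee_l\cG_l)=\sup_l\rho(\cF_l,\cG_l)$.
\end{proposition}

\end{document}
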